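# Newton methods below the square-root bound for accretive, diagonally dominant and uniformly P₀ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the exponent $p\ge2$ of the smoothed generalized Fischer–Burmeister (FB) function affects the complexity of a regularization Newton method. For normalized box-constrained linear complementarity problems with an $\ell_p$-accretive matrix, the method attains a relative residual $\delta$ in $O(pn^{1/p}\log(pn/\delta))$ Newton steps. For matrices that are diagonally dominant by rows and columns, this gives $O(\log n\,\log(n/\delta))$ steps. We also introduce a modulus $\chi$ that quantifies the $P_0$-property. When it is finite, $O(\chi^2\log^2(\chi/\delta))$ steps suffice in every dimension, although the matrix may be singular and need not be sufficient. With a convolution in place of the FB smoothing, the last bound also holds in the presence of any continuous nondecreasing separable nonlinearity. The factor $n^{1/p}$ is shown to be optimal for methods that follow the smoothing path in a wide neighborhood.

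*Keywords:* Complementarity problem; Generalized Fischer–Burmeister function; $P_0$-matrix; Tikhonov regularization; Iteration complexity

## 1. Introduction

Let $\Pi$ be the projection onto a box $[0,c]\subset\mathbb R^n$ with $c>0$. The complementarity problem for a map $F$ on this box asks for a point $x\in[0,c]$ at which the residual

$$\operatorname{res}_F(x):=\|x-\Pi(x-F(x))\|_\infty \tag{1}$$

vanishes. For $c=+\infty$ this is the nonlinear complementarity problem (NCP). We consider maps of the form

$$F(x)=Mx+g(x),\qquad g(x)=(g_1(x_1),\dots,g_n(x_n))^{\mathrm T}, \tag{2}$$

with continuous nondecreasing functions $g_i$. The problem is linear (an LCP) when $g\equiv q$.

Following Facchinei and Kanzow [13] and Sun [18], Chen and Pan [4] treated $P_0$-problems by Newton's method combined with the Tikhonov regularization $F_\varepsilon(x)=F(x)+\varepsilon x$. They used the generalized FB function $\|(a,b)\|_p-a-b$, and their main question was whether an exponent other than $p=2$ gives a better method. Chen, Pan and Lin [5] asked the same question for the smoothed function

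$$\phi_p(\mu,a,b):=\|(\mu,a,b)\|_p-a-b,\qquad \mu>0. \tag{3}$$

Both papers answer by experiment, and neither bounds the number of iterations.

The available complexity theory belongs to $p=2$, where the zeros of (3) describe the central path. For a matrix of handicap $\hat\kappa$, interior-point methods need $O((1+\hat\kappa)\sqrt n)$ Newton steps per digit of accuracy [14]. Ma, Végh and Vladu [15] recently obtained the alternative factor $n^{9/8}\sqrt{1+\hat\kappa}$, and E.-Nagy and Végh [12] gave an algorithm that is polynomial in the best handicap attainable by scaling. A polynomial smoothing Newton method for symmetric cone programs appears in [10]. For symmetric M-matrices, Vladu [20] reduced the iteration count to $\tilde O(n^{1/3})$. All these bounds contain a power of the dimension. Moreover, the handicap of a regularized $P_0$-matrix $M+\varepsilon I$ may grow like $1/\varepsilon$ under every scaling (Example 2.1).

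In this paper we show that a suitable exponent removes both obstacles for large classes of problems. Recall that $M$ is a $P_0$-matrix exactly when each $x\ne0$ has an index with $x_i\neq0$ and $x_i(Mx)_i\ge0$ [9]. We measure how large this component can be taken.

**Definition 1.1.** The *modulus* $\chi(M)\in[1,\infty]$ is the least $\chi$ such that every $x\neq0$ has an index $i$ with

$$x_i(Mx)_i\ge0\qquad\text{and}\qquad \chi|x_i|\ge\|x\|_\infty . \tag{4}$$

We set $\chi(M)=\infty$ if there is no such number, and otherwise call $M$ *uniformly* $P_0$.

Unlike the uniform $P$-property, (4) imposes no positive lower bound on any product. It therefore allows singular and arbitrarily ill-conditioned matrices.

Let $R$ bound $\|c\|_\infty$ and $\|q\|_\infty$. We prove the following bounds on the number of Newton steps needed to reach a residual $\delta\le R/2$ in a linear problem on a finite box (Theorem 4.3). Diagonal dominance always includes nonnegativity of the diagonal.

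| Matrix | Exponent | Newton steps |
|---|---|---|
| $\ell_p$-accretive, $\lVert M\rVert_p\le1$ | $p\ge2$ | $O(pn^{1/p}\log(pnR/\delta))$ |
| diagonally dominant by rows and columns, $\lVert M\rVert_\infty\le1$ | $\max\{2,\ln n\}$ | $O(\log n\,\log(nR/\delta))$ |
| $\chi(M)\le\chi$, $\lVert M\rVert_\infty\le1$ | $2\ln(2R/\delta)$ | $O(\chi^2\log^2(\chi R/\delta))$ |

For $p=2$ the first line is the classical bound for monotone problems. After a diagonal scaling, the second line covers all H-matrices with positive diagonal. The third line is independent of the dimension and, to our knowledge, is the first bound polynomial in $\chi$ and $\log(1/\delta)$.

We prove three further results.

- The third bound extends to all maps (2), with no dependence on $g$, provided that certain scalar integrals can be evaluated (Theorem 5.1).
- Row diagonally dominant linear problems on a box can be solved to high accuracy in nearly linear expected time (Corollary 4.2). For symmetric Laplacian problems, nearly linear time was achieved by graph-theoretic methods in [6].
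- For each $p\ge2$, following the smoothing path in a fixed wide neighborhood can require $\Omega(n^{1/p})$ steps, already for a bidiagonal M-matrix (Theorem 6.1).

These results concern short-step smoothing methods. They do not bound the iterations of the line search method in [4], where $p$ enters without smoothing.

The analysis uses several known ideas. The short-step scheme, the handicap and the augmented matrix in Lemma 2.1 come from [14]. The modulus $\chi$ is analogous to the condition number of Stewart [17] and Todd [19]. Section 5 uses the normal map [16], convolution smoothing [3], and a stability property of derivatives of the kind exploited in [1]. The new ingredient is a generalized handicap that matches the exponent $p$ to the matrix.

In what follows, $p\ge2$ and $r\in[1,\infty]$, with $n^{1/\infty}=1$. Matrix norms are operator norms, $\mathbf 1$ is the vector of ones, and all constants in $O(\cdot)$ are absolute. Boxes are finite unless stated otherwise. For $x\in[0,c]$, the $i$th component in (1) has absolute value

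$$\min\{x_i,F_i(x)\}\ \text{ if }F_i(x)\ge0,\qquad \min\{c_i-x_i,-F_i(x)\}\ \text{ if }F_i(x)<0. \tag{5}$$

## 2. Preliminaries

We first identify some matrices with a small modulus.

**Proposition 2.1.**

(a) *If $M$ is row diagonally dominant, then $\chi(M)=1$.*

(b) *If $M=K(I-Q)^{-1}$, where $K$ is row diagonally dominant and $\|Q\|_\infty\le\gamma<1$, then $\chi(M)\le(1+\gamma)/(1-\gamma)$.*

(c) *If $M$ is a $P$-matrix, then*
$$\chi(M)=\max\Big\{1,\ \max_S\|M_{SS}^{-1}M_{S\bar S}\|_\infty\Big\},$$
*where $S$ ranges over the nonempty proper index sets and $\bar S$ is the complement of $S$.*

**Proof.** Part (a) is the case $Q=0$ of (b). For (b), write $x=(I-Q)v$. After a change of sign we may assume that $v_i=\|v\|_\infty$ for some $i$. Then $(Mx)_i=(Kv)_i\ge0$, $x_i\ge(1-\gamma)v_i$ and $\|x\|_\infty\le(1+\gamma)v_i$.

For (c), denote the right-hand side by $\Lambda$. Given $x\ne0$, let $T=\{i:x_i(Mx)_i<0\}$. This is a proper subset of the indices, and we may assume that it is nonempty. There is a positive diagonal matrix $D$ with
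$$(M_{TT}+D)x_T=-M_{T\bar T}x_{\bar T}.$$
Expand the determinant and the cofactors of $M_{TT}+D$ in the entries of $D$. This expresses $(M_{TT}+D)^{-1}$ as a convex combination of the matrices $M_{SS}^{-1}$, $S\subseteq T$, padded with zeros. The weights are
$$\frac{\det M_{SS}\prod_{i\in T\setminus S}D_{ii}}{\det(M_{TT}+D)}.$$
Hence $\|x_T\|_\infty\le\Lambda\|x_{\bar T}\|_\infty$, which gives $\chi(M)\le\Lambda$.

Conversely, fix $S$, a vector $x_{\bar S}\ne0$ and $t>0$, and put $x_S=-(M_{SS}+tI)^{-1}M_{S\bar S}x_{\bar S}$. Since $(Mx)_S=-tx_S$, an index satisfying (4) must lie in $\bar S$. Thus $\|x_S\|_\infty\le\chi(M)\|x_{\bar S}\|_\infty$. Now let $t\to0$. □

Next we replace the product $ab$ in the definition of the handicap by a quantity adapted to $\phi_p$. Let
$$h(a,b):=\min\{|a|,|b|\}^{1/p}\max\{|a|,|b|\}^{1-1/p}.$$
This function is positively homogeneous and nondecreasing in $|a|$ and $|b|$. Let $h^+(a,b)$ equal $h(a,b)$ if $ab>0$ and zero otherwise, and put $h^-(a,b)=h^+(a,-b)$. These functions act componentwise on vectors.

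**Definition 2.1.** The *generalized handicap* $\kappa_{p,r}(M)\in[1,\infty]$ is the least $\kappa\ge1$ such that
$$\|h^-(x,Mx)\|_r\le\kappa\,\|h^+(x,Mx)\|_r\qquad\text{for all }x\in\mathbb R^n.$$

The usual handicap satisfies $1+4\hat\kappa(M)=\kappa_{2,2}(M)^2$. Adding $\varepsilon x$ to $Mx$ cannot increase $h^-$ or decrease $h^+$, so

$$\kappa_{p,r}(M+\varepsilon I)\le\kappa_{p,r}(M)\qquad(\varepsilon\ge0). \tag{6}$$

A matrix is *$\ell_p$-accretive* if $\sum_i|x_i|^{p-2}x_i(Mx)_i\ge0$ for all $x$. For $p=2$ this is monotonicity.

**Proposition 2.2.** *Let $0<\varepsilon\le1$.*

(a) *If $\|I-M\|_p\le1$, then $\kappa_{p,p}(M)\le p^{1/p}<3/2$.*

(b) *If $M$ is $\ell_p$-accretive, $\|M\|_p\le1$ and $\eta=\varepsilon/(2p)$, then $\kappa_{p,p}(\eta(M+\varepsilon I))<3/2$.*

(c) *If $M$ is diagonally dominant by rows and columns and $\|M\|_\infty\le1$, then $\kappa_{p,p}(M)<3/2$ for every $p$.*

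(d) *If $\|M\|_\infty\le1$, then $\kappa_{p,\infty}(M+\varepsilon I)\le\chi(M)\,\varepsilon^{-1/p}$.*

**Proof.** (a) Let $y=Mx$, so that $\sum_i(|x_i-y_i|^p-|x_i|^p)\le0$. The terms with $x_iy_i=0$ are nonnegative. If $x_iy_i<0$, the term is at least
$$|y_i|(|x_i|+|y_i|)^{p-1}\ge h(x_i,y_i)^p.$$
If $x_iy_i>0$, it is at least
$$-p|x_i|^{p-1}\min\{|x_i|,|y_i|\}\ge-p\,h(x_i,y_i)^p.$$
Summation gives $\|h^-\|_p^p\le p\|h^+\|_p^p$.

(b) For $p\ge2$ and $x\ne0$ we have the standard inequality [21]
$$\|x-v\|_p^2\le\|x\|_p^2-2\|x\|_p^{2-p}\sum_i|x_i|^{p-2}x_iv_i+(p-1)\|v\|_p^2 .$$
For $v=\eta(M+\varepsilon I)x$, its right-hand side is at most
$$\big(1-2\eta\varepsilon+4(p-1)\eta^2\big)\|x\|_p^2\le\|x\|_p^2 .$$
Hence (a) applies.

(c) All absolute row and column sums of $I-M$ are at most one. By interpolation, $\|I-M\|_p\le1$, and (a) applies.

(d) Let $y=(M+\varepsilon I)x$ with $x\neq0$. If $x_jy_j<0$, then $|y_j|\le|(Mx)_j|\le\|x\|_\infty$. Thus $\|h^-(x,y)\|_\infty\le\|x\|_\infty$. At an index satisfying (4), we have $x_iy_i>0$ and $|y_i|\ge\varepsilon|x_i|$. Therefore
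$$h^+(x_i,y_i)\ge\varepsilon^{1/p}|x_i|\ge\varepsilon^{1/p}\|x\|_\infty/\chi(M).\qquad\square$$

Part (d) shows how regularization and the exponent work together: a small parameter $\varepsilon$ costs only a constant factor once $p$ is of order $\ln(1/\varepsilon)$. For $p=2$, scaling cannot achieve this.

**Example 2.1.** Let
$$M=\begin{pmatrix}1&-1&\tfrac12&0\\-1&1&-\tfrac12&0\\ \tfrac12&0&1&-1\\-\tfrac12&0&-1&1\end{pmatrix}.$$
We claim that $\chi(M)\le2$. By symmetry it is enough to consider $\|x\|_\infty=\max\{x_1,x_2\}=1$. If $(Mx)_1\ge0$, then $x_1\ge1/2$. Otherwise $(Mx)_2>0$ and $x_2\ge1/2$. This proves the claim.

Let $0\le\varepsilon<1$. For $x=(-\frac14,0,1,\frac78)$ and $x=(0,\frac14,1,1)$, the products $x_i((M+\varepsilon I)x)_i$ are, respectively,
$$\Big(-\tfrac{1-\varepsilon}{16},\,0,\,\varepsilon,\,\tfrac{49}{64}\varepsilon\Big)\qquad\text{and}\qquad\Big(0,\,-\tfrac{1-\varepsilon}{16},\,\varepsilon,\,\varepsilon\Big).$$
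The case $\varepsilon=0$ shows that $M$ is not column sufficient. Positive row and column scalings multiply the products by weights $\omega_i>0$, and by symmetry we may assume that $\omega_1+\omega_2\ge\omega_3+\omega_4$. Consequently, for $\varepsilon>0$ every such scaling of $M+\varepsilon I$ satisfies $1+4\hat\kappa\ge(1-\varepsilon)/(32\varepsilon)$.

The next two lemmas allow us to pass between boxes and the orthant.

**Lemma 2.1.** *The matrix $\widehat M=\begin{pmatrix}M&I\\-I&0\end{pmatrix}$ satisfies $\kappa_{p,r}(\widehat M)\le12\,\kappa_{p,r}(M)$.*

**Proof.** If $a(b_1+b_2)>0$, then some $b_j$ has the sign of $a$ and satisfies $|b_j|\ge|b_1+b_2|/2$. Hence, for all real arguments,

$$h^+(a,b_1+b_2)\le2\max\{h^+(a,b_1),h^+(a,b_2)\}. \tag{7}$$

Given a vector $(x,\lambda)$, put $y^1=Mx+\lambda$ and $y^2=-\lambda$. The two blocks of $h^\pm$ for $\widehat M$ are $h^\pm(x,y^1)$ and $h^\pm(x,y^2)$. Let $v$ be the componentwise maximum of $h^+(x,y^1)$ and $h^+(x,y^2)$.

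Since $y^1+y^2=Mx$, (7) gives $h^+(x,Mx)\le2v$. Applied to $-y^1=-Mx+y^2$ and $-y^2=-Mx+y^1$, it also gives
$$h^-(x,y^j)\le2h^-(x,Mx)+2v\qquad(j=1,2).$$
Each block of $h^-$ therefore has norm at most $(4\kappa_{p,r}(M)+2)\|v\|_r$. The norm of the full vector $h^+$ is at least $\|v\|_r$. □

**Lemma 2.2.** *Let $F$ have the form (2) with $\chi(M)\le\chi<\infty$, and suppose that the NCP has a solution $x^*$ with $\|x^*\|_\infty\le R$. Let $0<\delta\le R/2$, $\varepsilon=\delta/(3\chi R)$ and $c=3\chi R\mathbf 1$. If $x\in[0,c]$ and $\operatorname{res}_{F_\varepsilon}(x)\le\varepsilon R$, then $\|\min\{x,F(x)\}\|_\infty\le\delta$.*

**Proof.** Assume that $d=x-x^*\ne0$, and choose an index $i$ satisfying (4) for $d$. If $d_i<0$, then $|d_i|\le x_i^*\le R$. If $d_i>0$, then $F_i(x)\ge F_i(x^*)\ge0$, so $F_{\varepsilon,i}(x)\ge\varepsilon x_i$. By (5), this implies $d_i\le x_i\le R$.

In both cases $\|d\|_\infty\le\chi R$, and hence $\|x\|_\infty\le2\chi R$. It follows that $c_j-x_j>\varepsilon R$ for every $j$, so (5) gives $\|\min\{x,F_\varepsilon(x)\}\|_\infty\le\varepsilon R$. Removing the regularization adds at most $2\chi\varepsilon R$. □

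## 3. Properties of $\phi_p$ and $H_p$

This section bounds the error made by linearizing $\phi_p$, and then the size of the Newton direction. At a point $(\mu,a,b)$ with $\mu>0$, write
$$N=\|(\mu,a,b)\|_p,\qquad \nu=\frac{\mu^p}{N^{p-1}},\qquad \rho=\frac{\phi_p}{\nu},\qquad A=-\partial_a\phi_p,\qquad B=-\partial_b\phi_p .$$
Then $A,B>0$, $\partial_\mu\phi_p=\nu/\mu$, $\nu\le\mu\le N$ and $h(\nu,N)=\mu$. The number $\rho$ measures proximity to the smoothing path. Changes of $a$ and $b$ will be measured in the units $\nu/A$ and $\nu/B$.

**Lemma 3.1.** *Suppose that $|\rho|\le1/(2p)$. Then $a,b>0$ and $\min\{a,b\}\le\mu$. If $a\le b$, then*

$$\nu\le\nu/A\le3\nu,\qquad N/2\le\nu/B\le2N. \tag{8}$$

*In particular, $\mu/2\le h(\nu/A,\nu/B)\le3\mu$ for either order of $a$ and $b$.*

**Proof.** Since $|b|^p\le N^p(1-\nu/N)$, we have

$$N-|b|\ge\nu/p. \tag{9}$$

Thus $a\le0$ would give $\rho\ge1/p$. Hence $a>0$, and likewise $b>0$. If both exceeded $\mu$, we would have
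$$\phi_p<\phi_p(\mu,\mu,\mu)\le(\sqrt3-2)\mu<-\nu/4,$$
which is also excluded.

Now let $a\le b$. For $s\in[0,1]$ we have $(1-s)/2\le1-s^{1-1/p}\le1-s$. The choice $s=(a/N)^p\le1/3$ gives $1/3\le A\le1$. The choice $s=(b/N)^p$ satisfies $\nu/N\le1-s\le2\nu/N$, and gives $\nu/(2N)\le B\le2\nu/N$. This proves (8). The last assertion follows from $h(\nu,N)=\mu$. □

**Proposition 3.1.** *Suppose that $|\rho|\le1/(2p)$, and let*
$$\Delta\mu=-\theta\mu,\qquad\Delta a=\frac{\nu}{A}u,\qquad\Delta b=\frac{\nu}{B}v,$$
*where $\theta\ge0$ and $t:=\max\{\theta,|u|,|v|\}\le1/(16p)$. Then the value $\rho^+$ at the new point satisfies*
$$|\rho^+|\le2|\rho-\theta-u-v|+150\,p\,t^2 .$$

**Proof.** Assume that $a\le b$. Put $d=(\Delta\mu,\Delta a,\Delta b)$, $z(\tau)=(\mu,a,b)+\tau d$ and $N(\tau)=\|z(\tau)\|_p$ for $0\le\tau\le1$. By Lemma 3.1,

$$|\Delta a|\le3\mu t,\qquad|\Delta b|\le2Nt\le4t\max\{\mu,b\},\qquad|N(\tau)-N|\le4Nt . \tag{10}$$

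The Hessian of the $p$-norm at $z$ is bounded above by $(p-1)\|z\|_p^{1-p}\operatorname{diag}(|z_j|^{p-2})$. By homogeneity, it annihilates $z$. Therefore, for any real $\gamma$,

$$0\le N''(\tau)\le p\,N(\tau)^{1-p}\sum_{j=1}^3|z_j(\tau)|^{p-2}\big(d_j-\gamma z_j(\tau)\big)^2 . \tag{11}$$

*Case (i): $b\le\mu$.* Take $\gamma=0$. The squares in (11) add up to at most $26\mu^2t^2$.

*Case (ii): $b>\mu$.* Take $\gamma=\Delta b/z_3(\tau)$, so that the third term vanishes. Since $t\le1/32$, we have $|\gamma|\le32t/7$ and $|z_2(\tau)|\le35\mu/32$. The other two squares are then at most $(6\mu t)^2$ and $(8\mu t)^2$.

In both cases, each remaining term has $|z_j(\tau)|\le(1+4t)\mu$. Moreover,
$$(1+4t)^{p-2}(1-4t)^{1-p}\le\tfrac43e^{1/4}<2 .$$
Hence $N''(\tau)\le200p\nu t^2$. The new value of $\phi_p$ therefore differs from its linearization $\nu(\rho-\theta-u-v)$ by at most $100p\nu t^2$. Finally,
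$$\nu^+\ge(1-t)^p(1+4t)^{1-p}\nu\ge\tfrac{15}{16}e^{-1/4}\nu>0.7\nu .$$
Division by $\nu^+$ completes the proof. □

Consider now an LCP on the orthant, with $y=Mx+q$. For $z=(\mu,x)$ define
$$H_p(z):=\big(\mu,\ \phi_p(\mu,x_1,y_1),\dots,\phi_p(\mu,x_n,y_n)\big)^{\mathrm T}.$$
We write $N_i,\nu_i,\rho_i,A_i,B_i$ for the quantities above at $(\mu,x_i,y_i)$, and $\rho(z)$ for the vector $(\rho_i)$.

**Proposition 3.2.** *Suppose that $\kappa_{p,r}(M)\le\kappa<\infty$ and $\|\rho(z)\|_\infty\le1/(2p)$. For $\Delta x\in\mathbb R^n$ put*
$$u_i=A_i\Delta x_i/\nu_i,\qquad v_i=B_i(M\Delta x)_i/\nu_i .$$
*Then*
$$\big\|\max\{|u|,|v|\}\big\|_r\le7\kappa\,\|u+v\|_r .$$
*In particular, $H_p'(z)$ is nonsingular.*

**Proof.** Let $f=u+v$. Put $m_i=\min\{|u_i|,|v_i|\}$ if $u_iv_i<0$, and $m_i=0$ otherwise. Then $\max\{|u_i|,|v_i|\}\le|f_i|+m_i$.

Since $h$ is monotone and homogeneous, Lemma 3.1 gives the componentwise inequalities
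$$h^-(\Delta x,M\Delta x)\ge\tfrac{\mu}{2}\,m,\qquad h^+(\Delta x,M\Delta x)\le3\mu|f| .$$
Definition 2.1 now yields $\|m\|_r\le6\kappa\|f\|_r$, which proves the estimate. A vector in the kernel of $H_p'(z)$ has $\Delta\mu=0$ and $f=0$, and hence vanishes. □

## 4. Regularization smoothing Newton method

We state the method for an LCP on the orthant. It will then be applied to the augmented form of a regularized box problem.

**Algorithm 4.1.**

(*Step 0*) Choose $p$, $r$, a finite $\kappa\ge\kappa_{p,r}(M)$ and a tolerance $\delta>0$. Set
$$\beta=\frac{10^{-5}}{p\kappa^2},\qquad\theta=\frac{\beta}{n^{1/r}}.$$
Take $z^0=(\mu_0,x^0)$ with $\mu_0>\delta$ and $\|\rho(z^0)\|_r\le\beta$, and let $k=0$.

(*Step 1*) If $\mu_k\le\delta$, return $x^k$.

(*Step 2*) Find $\Delta z^k$ such that

$$H_p(z^k)+H_p'(z^k)\Delta z^k=\big((1-\theta)\mu_k,\ \nu_1\xi_1,\dots,\nu_n\xi_n\big)^{\mathrm T} \tag{12}$$

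for some $\xi$ with $\|\xi\|_r\le\beta/4$. An exact Newton step has $\xi=0$.

(*Step 3*) Put $z^{k+1}=z^k+\Delta z^k$, increase $k$ by one and return to Step 1.

**Theorem 4.1.** *Algorithm 4.1 is well defined and stops after at most*
$$\big\lceil10^5\,p\,\kappa^2n^{1/r}\ln(\mu_0/\delta)\big\rceil$$
*iterations. Its output satisfies $x>0$, $Mx+q>0$ and $\|\min\{x,Mx+q\}\|_\infty\le\delta$.*

**Proof.** We show by induction that $\|\rho(z^k)\|_r\le\beta$. If this holds at step $k$, then (12) is solvable by Proposition 3.2. In the notation of that proposition, (12) reads
$$\Delta\mu=-\theta\mu_k,\qquad u+v=\rho-\theta\mathbf 1-\xi .$$
Thus $\|u+v\|_r\le9\beta/4$. The numbers $t_i=\max\{\theta,|u_i|,|v_i|\}$ consequently satisfy
$$\|t\|_r\le\beta+\tfrac{63}{4}\kappa\beta\le17\kappa\beta\le\frac1{16p}.$$
Proposition 3.1 gives
$$\|\rho(z^{k+1})\|_r\le\frac\beta2+150p\,(17\kappa\beta)^2<\beta .$$
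The conclusions follow from $\mu_k=(1-\theta)^k\mu_0$ and Lemma 3.1. □

For a problem on a box, no starting point has to be supplied.

**Theorem 4.2.** *Let $F(x)=Mx+q$ with $\kappa_{p,r}(M)\le\kappa<\infty$. Let $R_0\ge\max\{\|c\|_\infty,\|F(c/2)\|_\infty\}$ and $0<\delta\le R_0/2$. Then Algorithm 4.1, applied to an augmented problem, finds $x\in[0,c]$ with $\operatorname{res}_F(x)\le\delta$ in*
$$O\big(p\,\kappa^2n^{1/r}\log(p\kappa n^{1/r}R_0/\delta)\big)$$
*iterations. Each iteration solves one system with matrix $M+D$, where $D$ is a positive diagonal matrix.*

**Proof.** Consider the LCP in $(x,\lambda)$ whose complementary pairs are
$$(x_i,\ F_i(x)+\lambda_i)\qquad\text{and}\qquad(\lambda_i,\ c_i-x_i).$$
Its matrix is $\widehat M$. By Lemma 2.1 we may run the algorithm in dimension $2n$ with parameter $12\kappa$. Let $\beta$ be the corresponding radius, and put $\mu_0=12n^{1/r}R_0/\beta$ and $x^0=c/2$.

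The decreasing function $\lambda\mapsto\phi_p(\mu_0,c_i/2,\lambda)$ is positive at zero and tends to $-c_i/2$. It therefore has a root $\lambda_i^*$, and $\lambda_i^*\ge\mu_0-c_i/2$. Find $\lambda_i^0$ within distance $R_0$ of this root by bisection.

Up to order, each of the $2n$ initial pairs has the form $(c_i/2,b)$ with $|b-\lambda_i^*|\le2R_0\le\mu_0/(4p)$. Let $N$ and $\nu$ belong to this pair. Between $b$ and $\lambda_i^*$, the last argument of $\phi_p$ stays positive and the norm is at least $(1-1/(4p))N$. On this interval,
$$B\le\frac{2\mu_0^p}{(1-1/(4p))^pN^p}\le\frac{3\nu}{\mu_0}.$$
By the mean value theorem, the pair has $|\rho|\le6R_0/\mu_0$. Hence $\|\rho(z^0)\|_r\le\beta$, and Theorem 4.1 applies.

At termination all pairs are positive and have minimum at most $\delta$. Since $F_i(x)\le F_i(x)+\lambda_i$ and $-F_i(x)\le\lambda_i$, formula (5) gives $\operatorname{res}_F(x)\le\delta$.

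Finally, mark the coefficients of the second pairs with a prime. Elimination of $\Delta\lambda$ from (12) leaves the matrix $M+D$ with $D_{ii}=A_i/B_i+B_i'/A_i'$. □

Combining this theorem with Tikhonov regularization gives our main result.

**Theorem 4.3.** *Let $F(x)=Mx+q$, $n\ge2$, $R\ge\max\{\|c\|_\infty,\|q\|_\infty\}$ and $0<\delta\le R/2$. A point $x\in[0,c]$ with $\operatorname{res}_F(x)\le\delta$ is obtained within the following numbers of iterations of Algorithm 4.1.*

(a) *If $M$ is $\ell_p$-accretive and $\|M\|_p\le1$, the number is*
$$O\big(p\,n^{1/p}\log(pnR/\delta)\big).$$

(b) *If $M$ is diagonally dominant by rows and columns and $\|M\|_\infty\le1$, then for $p=\max\{2,\ln n\}$ the number is*
$$O\big(\log n\,\log(nR/\delta)\big).$$

(c) *If $\chi(M)\le\chi<\infty$ and $\|M\|_\infty\le1$, the number is $O(p\chi^2(R/\delta)^{2/p}\log(p\chi R/\delta))$. For $p=2\ln(2R/\delta)$ this is*
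$$O\big(\chi^2\log^2(\chi R/\delta)\big).$$

**Proof.** Put $\varepsilon=\delta/(2R)$. On the box, the residuals of $F$ and $F_\varepsilon$ differ by at most $\delta/2$.

(a) Let $\eta=\varepsilon/(2p)$. Apply Theorem 4.2 to $\eta F_\varepsilon$ with $r=p$, $\kappa=3/2$, $R_0=2n^{1/p}R$ and tolerance $\eta\delta/2$. This is allowed by Proposition 2.2(b). By (5), $\operatorname{res}_{F_\varepsilon}\le\eta^{-1}\operatorname{res}_{\eta F_\varepsilon}\le\delta/2$.

(b) Apply Theorem 4.2 to $F$ with $r=p$, $\kappa=3/2$ and $R_0=2R$. Use Proposition 2.2(c) and $n^{1/p}\le e$.

(c) Apply Theorem 4.2 to $F_\varepsilon$ with $r=\infty$, $\kappa=\chi\varepsilon^{-1/p}$, $R_0=2R$ and tolerance $\delta/2$. This is allowed by Proposition 2.2(d). For the stated exponent, $\varepsilon^{-2/p}=e$. □

**Corollary 4.1.** *The bound in Theorem 4.3(b) and the last bound in Theorem 4.3(c) also hold on the orthant, provided that $\|q\|_\infty\le R$ and the LCP has a solution with $\|x^*\|_\infty\le R$.*

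**Proof.** Apply Theorem 4.2 to the regularized box problem of Lemma 2.2. In case (b), use $\chi=1$ and (6). In case (c), take $p=2\ln(1/\varepsilon)$ with the value of $\varepsilon$ from that lemma. □

**Remark 4.1.** Let $M$ be an H-matrix with positive diagonal, so that its comparison matrix $C$ is a nonsingular M-matrix. The vectors $a=C^{-1}\mathbf 1$ and $b=C^{-\mathrm T}\mathbf 1$ are positive, and $\operatorname{diag}(b)M\operatorname{diag}(a)$ is diagonally dominant by rows and columns. Thus Theorem 4.3(b) applies after two additional linear solves and a normalization. By (5), the scaling factors enter the bound only inside the second logarithm.

The Newton systems inherit sparsity and diagonal dominance from $M$. We may therefore use the following result of Cohen et al. [7,8], in which $\operatorname{nnz}$ counts nonzero entries. If $K$ is strictly row diagonally dominant and $0<\eta<1/2$, a randomized algorithm finds $v$ with $\|Kv-b\|_2\le\eta\|b\|_2$, with high probability, in $\operatorname{nnz}(K)\log^{O(1)}(n\operatorname{cond}(K)/\eta)$ arithmetic operations.

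**Corollary 4.2.** *In the setting of Theorem 4.3, let $M$ be row diagonally dominant with $\|M\|_\infty\le1$, and let $c\ge\delta\mathbf 1$. Then a point with residual at most $\delta$ can be found in an expected number*
$$(\operatorname{nnz}(M)+n)\log^{O(1)}(nR/\delta)$$
*of arithmetic operations and evaluations of real powers.*

**Proof.** Scale $c$, $q$ and $\delta$ so that $R=1$, and put $\ell=\ln(2/\delta)$. Theorem 4.3(c) applies with $\chi=1$, $p=2\ell$, $\mu_0=O(\ell)$ and $O(\ell^2)$ iterations.

The equation for $\lambda_i^*$ implies $(c_i/2)(\lambda_i^*)^{p-1}\le\mu_0^p$. Hence the initial values $N_i$ are at most $e^{O(\ell)}$, and each bisection takes $O(\ell)$ steps. By (10), an iteration multiplies $N_i$ by at most $1+1/(4p)$. Thus $N_i\le e^{O(\ell)}$ throughout.

Since $\mu_k\ge\delta/4$, (8) shows that all $\nu_i$, $A_i$ and $B_i$ are at least $e^{-O(\ell^2)}$. The reduced matrix $M+\varepsilon I+D$ is row diagonally dominant with margin at least $\varepsilon$. Its entries, and those of the right-hand side, are at most $e^{O(\ell^2)}$ in absolute value. A relative residual $n^{-1/2}e^{-O(\ell^2)}$ therefore suffices for Step 2. Apply the quoted solver, and repeat a solve whenever its residual is too large. □

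As an application, let $P$ be any substochastic matrix. The equation $x=\Pi(Px+b)$ is the Bellman equation of a two-player stopping game on a Markov chain, or equivalently a discrete double obstacle problem. It corresponds to $M=(I-P)/2$ and $q=-b/2$. A Bellman residual $\delta$ is reached with $O(\log^2(R/\delta))$ linear systems, whatever the number of states, the discount factor or the mixing time. For comparison, the bounds for policy iteration on obstacle problems in [2] grow with the number of states.

## 5. Nonlinear problems

We now allow an arbitrary term $g$ in (2). In place of (3), we smooth the box constraint and $g_i$ together.

Let $J_i(z)=0$ if $z\le g_i(0)$, and $J_i(z)=c_i$ if $z\ge c_i+g_i(c_i)$. Otherwise let $J_i(z)$ be the root of $x+g_i(x)=z$. The function $J_i$ is nondecreasing and $1$-Lipschitz. We write $J$ for the corresponding componentwise map on $\mathbb R^n$.

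If $x=J(z)$, then $x=\Pi(z-g(x))$. Since $\Pi$ is nonexpansive,

$$\operatorname{res}_F(x)\le\|z+(M-I)x\|_\infty . \tag{13}$$

With $k_\mu(t)=e^{-|t|/\mu}/(2\mu)$, define
$$J_{\mu,i}(z_i)=\int_{\mathbb R}J_i(z_i+t)k_\mu(t)\,dt,\qquad G_\mu(z)=z+(M+\varepsilon I-I)J_\mu(z).$$
We count Newton systems and assume that the scalar functions $J_{\mu,i}$ and $J_{\mu,i}'$ can be evaluated. They are elementary when $g_i$ is piecewise linear. The index $i$ is omitted in the next lemma.

**Lemma 5.1.** *Let $0<\varepsilon\le1$, $L=2\ln(2/\varepsilon)$, $w_\mu=1-J_\mu'$ and $\bar w_\mu=w_\mu+\varepsilon$.*

(a) *We have $|J_\mu-J|\le\mu$ and $0\le w_\mu\le1$.*

(b) *If $|\Delta|\le\mu$, then*
$$|J_\mu(z+\Delta)-J_\mu(z)-J_\mu'(z)\Delta|\le3\,\bar w_\mu(z+\Delta)\,\Delta^2/\mu .$$

(c) *If $\mu^+=(1-\theta)\mu$ with $0\le\theta\le1/(8L)$, then $\bar w_\mu\le2\bar w_{\mu^+}$ and $|J_{\mu^+}-J_\mu|\le2L\theta\mu\,\bar w_{\mu^+}$.*

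**Proof.** Part (a) follows from $\int|t|k_\mu(t)\,dt=\mu$ and
$$w_\mu(z)=\int\big(1-J'(z+t)\big)k_\mu(t)\,dt .$$

A shift by $\Delta$ changes $k_\mu$, and hence $w_\mu$, by a factor of at most $e^{|\Delta|/\mu}$ in either direction. With $s=|\Delta|/\mu\le1$, the left-hand side of (b) is therefore at most
$$\mu w_\mu(z)(e^s-1-s)\le\mu w_\mu(z)s^2\le e\,\mu\,w_\mu(z+\Delta)s^2 .$$

For (c), note that $(L+1)e^{-L}\le\varepsilon$. Since $k_1$ is even,
$$\partial_\mu J_\mu(z)=-\int\tau\big(1-J'(z+\mu\tau)\big)k_1(\tau)\,d\tau .$$
Splitting the integral at $|\tau|=L$ gives $|\partial_\mu J_\mu|\le Lw_\mu+(L+1)e^{-L}\le L\bar w_\mu$.

Now let $\mu'\in[\mu^+,\mu]$. For $|t|\le L\mu'$ we have
$$k_{\mu'}(t)\le e^{L\theta/(1-\theta)}k_{\mu^+}(t)\le2k_{\mu^+}(t).$$
The remaining mass of $k_{\mu'}$ is $e^{-L}\le\varepsilon$. Hence $\bar w_{\mu'}\le2\bar w_{\mu^+}$, and integration over $\mu'$ completes the proof. □

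**Lemma 5.2.** *Let $\chi(M)\le\chi<\infty$, $\|M\|_\infty\le1$, $0<\varepsilon\le1$ and $K=M+\varepsilon I-I$. If $G_\mu'(z)\Delta=-Kd$ and $|d|\le\eta\,\bar w_\mu(z)$ componentwise, then $\|\Delta\|_\infty\le4\chi\eta$. In particular, $G_\mu'(z)$ is nonsingular.*

**Proof.** Let $W=\operatorname{diag}(w_\mu(z))$ and $v=(I-W)\Delta+d$. The equation says that $\Delta=-Kv$. Consequently,
$$d=Wv+(I-W)(M+\varepsilon I)v .$$
If $v\ne0$, choose an index $i$ satisfying (4) for $v$. No cancellation occurs in row $i$, so
$$|d_i|\ge\big(W_{ii}+\varepsilon(1-W_{ii})\big)|v_i|\ge\tfrac12(W_{ii}+\varepsilon)|v_i| .$$
Thus $\|v\|_\infty\le2\chi\eta$. The estimate follows from $\|K\|_\infty\le2$, and the case $\eta=0$ gives nonsingularity. □

**Theorem 5.1.** *Let $F$ have the form (2), with $\chi(M)\le\chi<\infty$ and $\|M\|_\infty\le1$. Let $\|c\|_\infty\le R$ and $0<\delta\le R/2$, and put*
$$\varepsilon=\frac{\delta}{2R},\qquad\beta=\frac1{1200\chi^2},\qquad\theta=\frac{\beta}{2\ln(2/\varepsilon)} .$$
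*Starting from $z^0=0$ and $\mu_0=R/(\beta\varepsilon)$, iterate*
$$\mu_{k+1}=(1-\theta)\mu_k,\qquad z^{k+1}=z^k-G_{\mu_{k+1}}'(z^k)^{-1}G_{\mu_{k+1}}(z^k).$$
*Then $\operatorname{res}_F(J(z^k))\le\delta$ whenever*
$$k\ge4800\,\chi^2\ln(4R/\delta)\,\ln(120\chi R/\delta).$$

**Proof.** We prove by induction that

$$G_{\mu_k}(z^k)=Kd^k\qquad\text{for some }d^k\text{ with }|d^k|\le\beta\mu_k\bar w_{\mu_k}(z^k). \tag{14}$$

For $k=0$, take $d^0=J_{\mu_0}(0)\in[0,c]$ and use $R=\beta\mu_0\varepsilon$.

Suppose that (14) holds. Then $G_{\mu_{k+1}}(z^k)=Kd$, where $d=d^k+J_{\mu_{k+1}}(z^k)-J_{\mu_k}(z^k)$. By Lemma 5.1(c),
$$|d|\le4\beta\mu_k\bar w_{\mu_{k+1}}(z^k)\le5\beta\mu_{k+1}\bar w_{\mu_{k+1}}(z^k).$$
By Lemma 5.2, the Newton step satisfies $\|\Delta\|_\infty\le20\chi\beta\mu_{k+1}\le\mu_{k+1}$. After the step we have $G_{\mu_{k+1}}(z^{k+1})=Kd^{k+1}$, where $d^{k+1}$ is the Taylor remainder of $J_{\mu_{k+1}}$. Lemma 5.1(b) gives
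$$|d^{k+1}|\le1200\chi^2\beta^2\mu_{k+1}\bar w_{\mu_{k+1}}(z^{k+1}),$$
which is (14) for $k+1$.

For $x=J(z^k)$, (14) yields
$$z^k+(M-I)x=K\big(d^k+J(z^k)-J_{\mu_k}(z^k)\big)-\varepsilon x .$$
By (13) and Lemma 5.1(a), $\operatorname{res}_F(x)\le3\mu_k+\delta/2$. The stated bound on $k$ guarantees that $\mu_k\le\delta/6$. □

Since $F_\varepsilon$ again has the form (2), Lemma 2.2 transfers this result to the orthant. An NCP of this form with $\chi(M)\le\chi$, $\|M\|_\infty\le1$ and a solution satisfying $\|x^*\|_\infty\le R$ is thus solved to residual $\delta$ with $O(\chi^2\log^2(\chi R/\delta))$ Newton systems.

## 6. Influence of the exponent $p$

We finally show that the factor $n^{1/p}$ comes from the smoothing path itself. For an LCP with $y=Mx+q$ and a number $\sigma\ge1$, define
$$\tau(x)=\max_ih(x_i,y_i),\qquad \mathcal N_\sigma=\Big\{x:\ x>0,\ y>0,\ \tau(x)\le\sigma\min_ih(x_i,y_i)\Big\}.$$
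For $p=2$ this is a wide neighborhood of the central path. Lower bounds for that case, based on Klee–Minty cubes, are given in [11].

The polygon through the iterates of Algorithm 4.1 lies in $\mathcal N_{12}$. To see this, consider a pair $a\le b$ at an iterate. From (8), (9) and Euler's identity $aA+bB=\nu(1-\rho)$ we obtain
$$\nu/(2p)\le a\le4\nu,\qquad3N/8\le b\le N .$$
Hence $3\mu/16\le h(a,b)\le2\mu$. Since $t_i\le17\kappa\beta$, a step changes $a$ and $b$ by less than one percent.

**Theorem 6.1.** *Let $n=2m$, put $x_0=0$, and consider the LCP given by*
$$y_j=x_j-x_{j-1}\quad(1\le j\le m),\qquad y_j=x_j-x_{j-1}+5\quad(m<j\le n).$$
*Its matrix is an M-matrix that is diagonally dominant by rows and columns, and $\|I-M\|_p\le1$. For every $p\ge2$ and $\sigma\ge1$, a polygonal curve in $\mathcal N_\sigma$ that starts with $\tau\ge1$ and ends with $\tau\le1/(4\sigma)$ has at least*
$$\frac{m^{1/p}}{10\sigma}-2$$
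*segments.*

**Proof.** The properties of the matrix are immediate. Discard the part of the curve before the last point with $\tau=1$. On the remaining part,

$$\min\{x_j,y_j\}\le1\qquad\text{for all }j. \tag{15}$$

Put $T=m^{1/p}/\sigma$. For $j\le m$ we have $0<y_j\le x_j$, so that $h(x_j,y_j)^p=x_j^{p-1}y_j$ and
$$h(x_j,y_j)^p\le x_j^p-x_{j-1}^p\le p\,h(x_j,y_j)^p .$$
Summation shows that $x_m\ge T$ at the first point and $x_m\le3T/8$ at the last point.

For $j>m$, the identity $x_j=\max\{x_j-y_j,0\}+\min\{x_j,y_j\}$ and (15) give

$$x_{j-1}-5\le x_j\le\max\{x_{j-1}-5,0\}+1 . \tag{16}$$

Let $k(x)$ be the largest $j\in\{m,\dots,n\}$ with $x_j>2$, and let $k(x)=m-1$ if there is none. At the first point, the left inequality in (16) gives $k(x)-m\ge(T-7)/5$. The right inequality shows that $x_{j-1}\ge x_j+4$ whenever $j>m$ and $x_j>2$. Hence $k(x)-m\le x_m/4\le3T/32$ at the last point.

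We claim that $k$ decreases by at most one between the endpoints of a segment. Suppose that a segment leads from $x$ to $x'$ and that $j:=k(x)\ge k(x')+2$. Then $j>m$, $x_j>2$ and $x'_{j-1}\le2$, so $y_j'>3$. At the midpoint, both members of the $j$th pair exceed one. This contradicts (15).

The number of segments is therefore at least $(T-7)/5-3T/32\ge T/10-2$. □

By Proposition 2.2(a) and Theorem 4.1, Algorithm 4.1 reduces $\tau$ on this problem by any fixed factor in $O(pn^{1/p})$ steps. For fixed $p$ and fixed $\sigma\ge12$, the upper and lower bounds agree up to a constant. Following the central path thus takes order $\sqrt n$ steps here, whereas the path with $p=\max\{2,\ln n\}$ takes $O(\log n)$.

## 7. Conclusions

The exponent of the smoothed generalized FB function changes the order of the complexity of Newton's method. For $\ell_p$-accretive linear problems on a box, the factor $\sqrt n$ becomes $pn^{1/p}$, and the power $1/p$ is optimal for following the corresponding path in a wide neighborhood. For uniformly $P_0$ problems, an exponent of order $\log(1/\varepsilon)$ offsets the ill-conditioning left by a small Tikhonov parameter $\varepsilon$. The resulting iteration bound is polylogarithmic in the accuracy and independent of the dimension.

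We obtain no improvement for general monotone problems, and no polynomial bound for general $P$-matrices, whose modulus can be exponentially large. Our constants have not been optimized. Whether a long-step method achieves the same bounds remains open.
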